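# Safe Reinforcement Learning with Instantaneous Constraints: Optimal Regret and Optimal Violation by Cascaded Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider safe reinforcement learning (RL) in linear MDPs with an instantaneous constraint. The cost function is unknown, is observed with noise, and lies in a reproducing kernel Hilbert space (RKHS). For this problem, Wei, Liu and Ying (2024) gave regret $\tilde O(\sqrt{d^3H^4K})$ and hard violation $\tilde O(H\gamma_K\sqrt K)$, where $d$ is the feature dimension, $H$ the episode length, $K$ the number of episodes and $\gamma_K$ the information gain of the kernel.

We give a polynomial-time algorithm, LSVI-CE, with regret $\tilde O(d\sqrt{H^3K})$ and hard violation $\tilde O\big(H\sqrt{\gamma_KK\min\{\log|\mathcal A|,\gamma_K\}}\big)$, up to lower-order terms. The regret bound does not depend on the kernel, and the leading term of the violation bound does not depend on $d$. We prove violation lower bounds which, with the known regret lower bound, show that both leading terms are optimal up to logarithms. We assume only that a safe policy exists, so some states may have no safe action.

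## 1 Introduction

An instantaneous constraint requires every individual action to be safe. An agent that starts without knowing any safe action cannot always meet this requirement. It is therefore judged by its regret and by its *hard violation* $\sum_{k,h}[g_h(x_h^k,a_h^k)]_+$, in which safe steps cannot offset unsafe ones.

Wei, Liu and Ying (2024) studied this problem for linear MDPs with RKHS costs. Their algorithm, LSVI-AE, leaves a gap of $\sqrt{dH}$ to their regret lower bound and a gap of $\gamma_K\sqrt H$ to their violation lower bound. They suggest that rare switching could improve the dependence on $d$ and $H$. The factor $\gamma_K$ has a different cause: confidence intervals built from adaptively collected data are wider by a factor $\sqrt{\gamma_K}$. As a result, their violation bound is vacuous once $\gamma_K\ge\sqrt K$.

We close both gaps with one algorithm (Table 1).

| | Regret | Hard violation | Feasibility assumption |
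|---|---|---|---|
| LSVI-AE (Wei et al., 2024) | $\sqrt{d^3H^4K}$ | $H\gamma_K\sqrt K$ | a safe action in every state |
| **LSVI-CE (Theorem 1)** | $d\sqrt{H^3K}$ | $H\sqrt{\gamma_KK}$ | a safe policy |
| Lower bound in Wei et al. (2024) | $d\sqrt{H^3K}$ | $\sqrt{HK}$ | |
| **Lower bound (Theorem 2)** | | $H\sqrt{\gamma_KK}$ | |

*Table 1: Leading terms. Logarithms, including that of the number of actions, are omitted.*

Our contributions are as follows.

- We propose **L**east-**S**quares **V**alue **I**teration with **C**ascaded **E**xploration (LSVI-CE). It runs logarithmically many learners. Each learner collects cost data for the next one and never plans with its own cost observations, so fixed-design confidence intervals are valid.
- We prove the upper bounds in Table 1. The violation is sublinear whenever $\gamma_K=O(K^\alpha)$ for some $\alpha<1$.
- We prove a matching violation lower bound for every kernel whose RKHS contains the constants. A second lower bound, for linear costs, shows that the factor $\sqrt{\log|\mathcal A|}$ is necessary.

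### 1.1 Related Work

Amani et al. (2021), Shi et al. (2023) and Roknilamouki et al. (2025) obtain zero violation for linear costs when safe actions or a safe subgraph are known. Without such knowledge, Xiong et al. (2023) and Zuo et al. (2026) treat tabular MDPs. The latter assume only a safe policy and obtain leading violation $\tilde O(H\sqrt{|\mathcal S||\mathcal A|K})$. For linear MDPs with a linear episode-level constraint, Yu et al. (2026) and Z. Zhou (2026) bound violation without cancellation across episodes. Zhou's bound is $\tilde O(d^{5/2}H^2\sqrt K)$ for both regret and violation. These results do not cover our constraint, because $[g_h]_+$ is not linear. To our knowledge, Wei et al. (2024) is the best previous result for the present model.

Our proof uses several earlier ideas.

- Monotone, rarely updated value estimates come from He et al. (2023), who obtain regret $\tilde O(d\sqrt{H^3K}+d^7H^8)$ without constraints. The total-variance argument and the comparison with a fixed value function go back to Azar et al. (2017).
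- Our regression weights are a variant of the uncertainty weights of He et al. (2022) and Zhao et al. (2023).
- Splitting data into levels to restore independence is due to Auer (2002) and, for kernels, Valko et al. (2013). Our recursion across levels resembles that of Simchi-Levi and Xu (2022).
- Our kernel dictionary is a one-sided deterministic relative of barrier and online sparsifiers (Batson et al., 2012; Cohen et al., 2016; Goranci et al., 2026).
- Penalties that grow exponentially with the violation are used by Sinha and Vaze (2024) and Sarkar and Sinha (2026).
- Z. Zhou (2026) handles functions that depend on a few visited states by the change of measure that we use in Lemma 9.

## 2 Problem Formulation

An episodic constrained MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a horizon $H$. Its transition kernels $\mathbb P_h$, rewards $r_h\in[0,1]$ and costs $g_h\in[-1,1]$ are unknown. We write $z=(x,a)$, $c_h=[g_h]_+$ and $\mathbb P_hV(z)=\int V\,d\mathbb P_h(\cdot\mid z)$. All maps are assumed measurable.

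There are $K\ge2$ episodes. The initial states $x_1^1,\dots,x_1^K$ form an arbitrary sequence, fixed in advance and revealed one at a time. After playing $z_h^k=(x_h^k,a_h^k)$, the agent observes $r_h(z_h^k)$, the next state, and $g_h(z_h^k)+\zeta_h^k$. The noise $\zeta_h^k$ is a fresh draw, independent of the transition, from a centered 1-sub-Gaussian law that depends only on $(h,z_h^k)$.

Let $V_1^\pi(x)$ be the expected total reward of a policy $\pi$ started at $x$. Call $\pi$ *safe from $x$* if, almost surely, its trajectory satisfies $g_h(z_h)\le0$ for all $h$.

**Assumption 1 (Feasibility).** For each $k$, some policy is safe from $x_1^k$.

Let $V_1^*(x)$ be the supremum of $V_1^\pi(x)$ over policies that are safe from $x$. If $\pi^k$ is the policy of episode $k$, then

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big),\qquad
\mathrm{Violation}(K)=\sum_{k=1}^K\sum_{h=1}^Hc_h(z_h^k).
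$$

### 2.1 Linear Constrained Markov Decision Processes

**Assumption 2 (Linear MDP; Jin et al., 2020).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $\mathbb P_h(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle$ and $r_h(z)=\langle\phi(z),\theta_h\rangle$. Moreover $\|\theta_h\|\le\sqrt d$, and $\|\int v\,d\mu_h\|\le\sqrt d$ whenever $|v|\le1$.

Note that $\phi(z)\ne0$, and that each coordinate of $\mu_h$ has total variation at most $\sqrt d$. Normalizing the sum of the $d$ variation measures gives a probability measure $\nu_h$ with

$$
\mathbb P_h(\cdot\mid z)\le d^2\nu_h\quad\text{for all }z.\tag{1}
$$

**Assumption 3 (RKHS cost).** Each $g_h$ has norm at most 1 in the RKHS of a known kernel $\ker_h(z,z')=\langle\psi_h(z),\psi_h(z')\rangle$ with $\ker_h(z,z)\le1$.

The information gain is $\gamma_K=\max_h\sup_{z_1,\dots,z_K}\frac12\log\det\big(I+[\ker_h(z_i,z_j)]_{i,j}\big)$. We write $\gamma$ for $\max\{1,\gamma_K\}$, or for any known upper bound on it.

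## 3 Algorithm

Fix a confidence level $p\in(0,1)$ and a sufficiently large absolute constant $c_0$. Put

$$
L=\lceil\log_2(K+1)\rceil,\quad D=3dL,\quad \iota=4\log(4dHK/p),\quad \chi=\iota+\min\{\log|\mathcal A|,\gamma\}.
$$

The budgets for regret and violation are

$$
R=c_0\Big(d\sqrt{H^3KL^3\iota}+d^5H^4L^5\iota\Big),\qquad
U=c_0\Big(H\sqrt{\gamma KL\chi}+d^3H^4(d^2+\gamma)L^5\iota\Big).
$$

The algorithm runs in phases, each with a fixed penalty $\lambda\ge R/U$. Within a phase, let

$$
W=\lambda U,\qquad M=H(1+5\lambda),\qquad \beta_0=\frac{W}{LHD},\qquad \beta_g=1+2\sqrt\chi .
$$

There are $L$ learners. Learner $\ell$ uses its own episodes to maintain a lower estimate $\hat c_h^\ell$ of $c_h$ and a width $e_h^\ell$, both with values in $[0,1]$. Set $\hat c_h^0\equiv0$ and $e_h^0\equiv1$. Learner $\ell$ plans for the reward $r_h+f_h^\ell$, where

$$
f_h^\ell=\lambda\big(4e_h^\ell-\hat c_h^{\ell-1}\big).
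$$

Thus it is penalized by its predecessor's cost estimate and is rewarded for visiting pairs at which its own estimate is uncertain.

> **Algorithm 1: LSVI-CE**
>
> Set $\lambda=R/U$ and start a phase. In each episode $k$:
>
> 1. Every learner $\ell$ updates its $Q$-estimate as described below and obtains a greedy policy $\pi_k^\ell$.
> 2. Draw $\ell_k=\ell$ with probability $\rho_\ell=2^{\ell-1}/(2^L-1)$ and execute $\pi^k=\pi_k^{\ell_k}$.
> 3. Give the observations to learner $\ell_k$ only.
> 4. If $\sum_\tau\sum_h\hat c_{\tau,h}^{\ell_\tau-1}(z_h^\tau)\ge1200U$, where $\tau$ ranges over the current phase, then double $\lambda$, discard all data and start a new phase.

A subscript $k$ denotes the value of a quantity just after step 1 of episode $k$. We omit $\ell$ when it is clear.

**Optimistic estimates of $Q$.** The learner keeps matrices $\Lambda_h$, initially $I$. After each of its own episodes $\tau$, with $\phi_h^\tau=\phi(z_h^\tau)$, it sets

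$$
\omega_h^\tau=1/\|\phi_h^\tau\|_{\Lambda_h^{-1}},\qquad \Lambda_h\leftarrow\Lambda_h+\omega_h^\tau\phi_h^\tau(\phi_h^\tau)^\top,
$$

and records $\delta_h^\tau=r_h(z_h^\tau)+V_{\tau,h+1}(x_{h+1}^\tau)-q_{\tau,h}(z_h^\tau)$.

Here $q_h$ estimates $r_h+\mathbb P_hV_{h+1}$, and $V_{H+1}=0$. Initially $q_h$ equals the right endpoint of

$$
\mathcal R_h=\big[-(H-h)\lambda,\ 1+(H-h)(1+4\lambda)\big].
$$

The learner makes a *major update* in the first episode of a phase, and whenever some $\det\Lambda_h$ has more than doubled since its last major update. Otherwise it makes a *minor update* if a dictionary (defined below) of learner $\ell$ or $\ell-1$ grew in the preceding episode. In all other episodes its estimates are unchanged.

Consider an update in episode $k$. Let $s\le k$ be the time of the latest major update, and let $\mathcal D_s$ be the set of the learner's episodes before $s$. For $h=H,\dots,1$, compute

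$$
\begin{aligned}
S_{s,h}&=\textstyle\sum_{\tau\in\mathcal D_s}(\delta_h^\tau)^2,\qquad \beta_{s,h}=9\beta_0+4\iota S_{s,h}/\beta_0,\\
w_{k,h}&=\Lambda_{s,h}^{-1}\textstyle\sum_{\tau\in\mathcal D_s}\omega_h^\tau\phi_h^\tau\big(r_h(z_h^\tau)+V_{k,h+1}(x_{h+1}^\tau)\big),\\
y_{k,h}&=\mathrm{clip}_{\mathcal R_h}\Big(\langle \mathrm{rd}(w_{k,h}),\phi\rangle+\big\|\mathrm{rd}(\beta_{s,h}\Lambda_{s,h}^{-1/2})\,\phi\big\|\Big),\\
q_{k,h}&=\min\big\{q_{k-1,h},\ \max\{y_{k,h},\ y_{s,h}-5\lambda(H-h)\}\big\},\\
V_{k,h}(x)&=\max_a\,(q_{k,h}+f_{k,h})(x,a).
\end{aligned}\tag{2}
$$

The map $\mathrm{rd}$ rounds each entry to the nearest multiple of $\beta_0/(dK)$. The policy $\pi_k^\ell$ takes a maximizer in the last line, with ties broken in a fixed order.

The inner maximum in (2) limits the effect of minor updates to $O(\lambda H)$. The statistical cost of the kernel therefore always carries a factor $\lambda$, which lets us charge it to the violation and keep it out of the regret.

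**Optimistic estimates of $g$.** For each $h$, the learner keeps two operators $A$ and $\Xi$ on the RKHS, both initially $I$, and an initially empty *dictionary*. When it receives a pair with feature $\psi=\psi_h(z_h^\tau)$, it does the following.

1. Set $\Xi\leftarrow\Xi+\psi\psi^\top$. Then compute $u=\|\psi\|_{A^{-1}}^2$ and $v=\|\psi\|_{\Xi^{-1}}^2$.
2. If $u>6v$, append $z_h^\tau$ to the dictionary, add $3\psi\psi^\top/u$ to $A$, and subtract the same operator from $\Xi$.

The width is $e_h(z)=\min\{1,\,3\beta_g\|\psi_h(z)\|_{A^{-1}}\}$. It is determined by the ordered dictionary.

Initially $\hat c_h\equiv0$. Whenever the dictionary grows, the learner uses *all* of its step-$h$ features $\psi_i$ and cost observations $\tilde g_i$ to compute

$$
\Psi=I+\sum_i\psi_i\psi_i^\top,\qquad
\hat g(z)=\Big\langle\psi_h(z),\Psi^{-1}\sum_i\psi_i\tilde g_i\Big\rangle,\qquad
\sigma(z)=\|\psi_h(z)\|_{\Psi^{-1}}.
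$$

It then sets $\hat c_h\leftarrow\min\{1,\max\{\hat c_h,\ \hat g-\beta_g\sigma\}\}$.

Every operator here differs from $I$ only on the span of the observed features. Hence LSVI-CE uses $\mathrm{poly}(d,H,K,|\mathcal A|)$ real arithmetic operations and kernel evaluations.

To analyze a phase, we condition on the history at its start and imagine it continued to episode $K$ without step 4. The actual phase is an initial segment of this *continued phase*.

**Lemma 1.** In a continued phase, with probability at least $1-e^{-\iota}$, there are sets $\mathcal B_h\subseteq\mathcal S$ such that for all $\ell\ge0$, $k$, $h$ and $z=(x,a)$,

$$
-\mathbb 1\{x\in\mathcal B_h\}\le c_h(z)-\hat c_{k,h}^\ell(z)\le e_{k,h}^\ell(z)+\mathbb 1\{x\in\mathcal B_h\}.
$$

Moreover, no initial state lies in $\mathcal B_1$, and $\mathbb P_h(\mathcal B_{h+1}\mid z)\le1/K$ for all $z$ and $h<H$.

## 4 Main Results

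### 4.1 Performance Guarantee

**Theorem 1.** Under Assumptions 1–3, with probability at least $1-p$, LSVI-CE satisfies

$$
\begin{aligned}
\mathrm{Regret}(K)&\le200R=\tilde O\big(d\sqrt{H^3K}+d^5H^4\big),\\
\mathrm{Violation}(K)&\le5000LU=\tilde O\Big(H\sqrt{\gamma K\big(1+\min\{\log|\mathcal A|,\gamma\}\big)}+d^3H^4(d^2+\gamma)\Big).
\end{aligned}
$$

Here $\tilde O$ hides only powers of $\log(dHK/p)$.

- **Kernel costs.** Suppose $\gamma_K=\tilde O(K^\alpha)$ with $\alpha<1$, as for Matérn kernels. With the other parameters fixed, the violation is $\tilde O(K^{(1+\alpha)/2})$, compared with $\tilde O(K^{1/2+\alpha})$ for LSVI-AE. The regret remains $\tilde O(\sqrt K)$.
- **Linear costs.** If $\psi_h=\phi$ and $|\mathcal A|\ge2$, the leading term of the violation is $\tilde O\big(H\sqrt{dK\min\{\log|\mathcal A|,d\}}\big)$.

The dependence on $\gamma$ comes from the following deterministic lemma.

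**Lemma 2.** For any sequence of at most $K$ inputs, the dictionary rule keeps $\Xi\succ0$ and $A\preceq2\Psi$. It stores at most $3\gamma$ pairs, and the numbers $u$ that it computes sum to at most $27\gamma$.

### 4.2 Lower Bound

With $g\equiv0$ our problem is an ordinary linear MDP. For $d\ge4$, $H\ge3$ and large $K$, the minimax regret of linear MDPs is $\Omega(d\sqrt{H^3K})$ (D. Zhou et al., 2021). For the violation we prove the following.

**Theorem 2.** Let the cost noise be standard Gaussian, and fix any algorithm.

(a) Take any kernel on a set $\mathcal Y$ with $\ker(y,y)\le1$ whose RKHS contains the constant function 1, with norm $\kappa$. Let $\gamma_K$ be its information gain, and suppose $m=\lfloor\gamma_K/\log(1+K)\rfloor\ge2$. There is an instance satisfying Assumptions 1–3, with one state, $d=1$ and $m$ actions from $\mathcal Y$, on which

$$
\mathbb E[\mathrm{Violation}(K)]\ge\frac{3}{32\kappa}H\sqrt{mK}.
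$$

(b) Let $d=N(b+1)$ for positive integers $N,b$, and let $K\ge d^2$ be a multiple of $N$. There is an instance satisfying Assumptions 1–3, with $\psi_h=\phi$ and $|\mathcal A|=2^b$, on which

$$
\mathbb E[\mathrm{Violation}(K)]\ge\tfrac16H\sqrt{dK\log_2|\mathcal A|}.
$$

Part (a) is a counterpart, for violation, of the general kernel-bandit regret lower bound of Ma and Scarlett (2026).

Wei et al. (2024) state a violation bound of $\tilde O(H\sqrt{dK})$ for linear costs. Their proof multiplies a radius of order $\sqrt d$ by a sum of order $H\sqrt{dK}$, which gives $\tilde O(Hd\sqrt K)$. Part (b) with $N=1$ shows that, for noisy costs, this larger rate is the best possible bound that is independent of $|\mathcal A|$.

### 4.3 Discussion on the Scope of the Results

Up to logarithms, the leading regret term dominates when $K\ge d^8H^5$, and the leading violation term dominates when $K/\gamma\ge d^{10}H^6$. We do not claim optimality for smaller $K$.

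The initial states may be constant, as in the pseudocode of LSVI-AE, or may vary arbitrarily. They may not react to the agent's observations. With adaptively chosen contexts, the $\sqrt{dK}$ regret rate fails even in unconstrained linear bandits (T. Jin, 2026).

Regret is signed, as in Wei et al. (2024), and our proof uses cancellation of regret between phases. Violation is never cancelled.

### 4.4 Proof of Theorem 1

Fix a phase and let $T$ be its last episode. Sums over $k$ range over episodes of this phase, and $\mathbb E_k$ conditions on the history before $\ell_k$ is drawn.

Define the Bellman residual $\epsilon_{k,h}^\ell=q_{k,h}^\ell-r_h-\mathbb P_hV_{k,h+1}^\ell$. Call episode $k$ *accurate* if, for every learner and all $h$ and $z$,

$$
0\le\epsilon_{k,h}(z)\le2\beta_{s,h}\|\phi(z)\|_{\Lambda_{s,h}^{-1}},\tag{3}
$$

where $s\le k$ is that learner's latest major update. With $\ell=\ell_k$ and all functions evaluated at $z_h^k$, put

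$$
B_k=\sum_h|\epsilon_{k,h}^\ell|,\quad O_k=4\lambda\sum_he_{k,h}^\ell,\quad X_k=\lambda\sum_he_{k,h}^{\ell-1},\quad
\hat C_k=\lambda\sum_h\hat c_{k,h}^{\ell-1},\quad C_k=\lambda\sum_hc_h.
$$

Define the penalized value, its optimum and the gap by

$$
J_k(\pi)=\mathbb E_\pi\Big[\sum_h(r_h-\lambda c_h)(z_h)\Bigm|x_1=x_1^k\Big],\qquad J_k^*=\sup_\pi J_k(\pi),\qquad G_k=J_k^*-J_k(\pi^k).
$$

Assumption 1 gives $J_k^*\ge V_1^*(x_1^k)$. Since $4\lambda H\le W$, step 4 gives

$$
\sum_{k\le T}\hat C_k\le1201W.\tag{4}
$$

Appendix A defines an event $\mathcal E$ of probability at least $1-25LHe^{-\iota}$. On $\mathcal E$, the conclusion of Lemma 1 holds, and each sequence $Z_k\in\{B_k+O_k,\ \hat C_k,\ C_k,\ G_k\}$ satisfies, for all $t$,

$$
\sum_{k\le t}Z_k\le2\sum_{k\le t}\mathbb E_kZ_k+W,\qquad \sum_{k\le t}\mathbb E_kZ_k\le2\sum_{k\le t}Z_k+W.\tag{5}
$$

For $\hat C_k$, (5) also holds with $\mathbb E_k[\,\cdot\mid\ell_k]$ in place of $\mathbb E_k$.

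**Lemma 3.** On $\mathcal E$, every episode $k\le T$ is accurate.

**Lemma 4.** On $\mathcal E$, if $t\le T$ and all episodes up to $t$ are accurate, then $\sum_{k\le t}\mathbb E_k(B_k+O_k)\le43W$.

Lemma 4 controls each learner's uncertainty along its own trajectories. The next lemma transfers this control to the trajectories of its successor. Lemmas 4 and 5 do not use Lemma 3, which is deduced from them by induction in Appendix B.

**Lemma 5.** Under the hypotheses of Lemma 4, $\sum_{k\le t}\mathbb E_kX_k\le44W$ and $\sum_{k\le t}\mathbb E_kG_k\le88W$.

*Proof.* Fix $k\le t$ and put $\eta=\lambda H/K$. Let $X^\ell$, $G^\ell$ and $o^\ell$ be the expectations of $X_k$, $G_k$ and $B_k+O_k$ given the history and $\ell_k=\ell$. Let $\Delta^\ell=V_{k,1}^\ell(x_1^k)+\eta-J_k^*$.

The residuals are nonnegative, so $V_{k,1}^\ell(x_1^k)\ge\mathbb E_\pi\sum_h(r_h+f_{k,h}^\ell)$ for every policy $\pi$. By Lemma 1, any policy visits the sets $\mathcal B_h$ at most $H/K$ times in expectation. Here the sets and estimates are held fixed while we integrate over a trajectory. Hence

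$$
V_{k,1}^\ell(x_1^k)+\eta\ge J_k(\pi)+4\lambda\,\mathbb E_\pi\sum_he_{k,h}^\ell .\tag{6}
$$

In particular $\Delta^\ell\ge0$. Applying (6) to learner $\ell-1$ and the policy $\pi_k^\ell$ gives

$$
4X^\ell\le\Delta^{\ell-1}+G^\ell\qquad(\ell\ge2).\tag{7}
$$

For the greedy policy we have the identity $V_{k,1}^\ell(x_1^k)=\mathbb E_{\pi_k^\ell}\sum_h(r_h+f_{k,h}^\ell+\epsilon_{k,h}^\ell)$. The upper inequality of Lemma 1 therefore gives

$$
\Delta^\ell+G^\ell\le X^\ell+o^\ell+2\eta.\tag{8}
$$

Let a bar denote the average with weights $\rho_\ell$. We have $\rho_\ell=2\rho_{\ell-1}$ and $\rho_1X^1\le\eta$. By (7) and (8),

$$
4\bar X-4\eta\le2\bar\Delta+\bar G\le2(\bar\Delta+\bar G)\le2\bar X+2\bar o+4\eta .
$$

Thus $\bar X\le\bar o+4\eta$, and (8) gives $\bar G\le\bar X+\bar o+2\eta$. Sum over $k$, and use Lemma 4 and $4K\eta\le W$. ∎

By Lemma 3, on $\mathcal E$ we may take $t=T$.

**Regret.** By $V_1^*(x_1^k)\le J_k^*$ and Lemma 1,

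$$
V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\le G_k-\mathbb E_k[C_k\mid\ell_k]\le G_k-\mathbb E_k[\hat C_k\mid\ell_k]+\eta .
$$

Lemma 5 and (5) give $\sum G_k\le177W$. Also by (5), $\sum\mathbb E_k[\hat C_k\mid\ell_k]\ge\frac12(\sum\hat C_k-W)$. So the regret of the phase is at most

$$
200W-\tfrac12\sum_{k\le T}\hat C_k .
$$

This is always at most $200W$, and it is at most $-400W$ if the phase is ended by step 4.

In phase $i$ we have $W=2^{i-1}R$. The events $\mathcal E$ of the first $L$ phases all hold with probability at least $1-25L^2He^{-\iota}\ge1-p$. Assume that they do.

The regret of a phase is at least $-HK$, and $R\ge H$. So step 4 can end phase $i\le L$ only if $2^{i-1}\le K/400$, which forces $i<L$. Hence there are at most $L$ phases.

If there is one phase, the regret is at most $200R$. Otherwise, the bound for the last phase is cancelled by the bound for the preceding phase, whose $W$ is half as large. All earlier phases have negative regret, so the total is at most 0.

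**Violation.** Lemma 1 gives $\mathbb E_kC_k\le\mathbb E_k(\hat C_k+X_k)+\eta$. By (4), (5) and Lemma 5,

$$
\sum_{k\le T}C_k\le2\,(2403W+44W+W)+W\le5000\lambda U .
$$

Each of the at most $L$ phases therefore has violation at most $5000U$. ∎

## 5 Conclusion

For linear MDPs with instantaneous RKHS constraints, the optimal regret and the optimal hard violation can be attained together, up to logarithms and lower-order terms. The regret is that of the unconstrained problem. The violation is what $H$ separate kernel bandit problems already force. It remains open to find the optimal lower-order terms and the optimal violation under adaptively chosen initial states.

# Appendix

**Notation.** Except in B.5, we work in one continued phase. Put

$$
u_0=4HDd^2\iota,\quad u_1=u_0+18Hd\gamma\iota,\quad b_0=M,\quad b_1=9\lambda H,\quad \Upsilon=u_0b_0+u_1b_1 .
$$

We have $\Upsilon\le Hu_0+14\lambda Hu_1$ and $W=\lambda U\ge R$. For a large enough absolute constant $c_0$, the definitions of $R$ and $U$ therefore give

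$$
W\ge6D\sqrt{LH^3K\iota},\qquad W\ge64\lambda\beta_gH\sqrt{\gamma LK},\qquad W\ge10^6(LHD)^2\Upsilon.\tag{9}
$$

In particular $\beta_0\ge10^6\Upsilon$ and $\Upsilon\ge4dHM\iota$.

## A Auxiliary Lemmas

**Lemma 6.** Let $Z_k\in[0,b]$ be adapted, with conditional means $m_k$ given the past. With probability at least $1-2e^{-\iota}$, for all $t$,

$$
\sum_{k\le t}Z_k\le2\sum_{k\le t}m_k+b\iota,\qquad \sum_{k\le t}m_k\le2\sum_{k\le t}Z_k+2b\iota .
$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum(Z_k-2m_k)/b)$ and $\exp(\sum(m_k/2-Z_k)/b)$ are supermartingales. Apply Ville's inequality to each. ∎

**Lemma 7.** Let $\phi_1,\dots,\phi_n$ be nonzero vectors in the unit ball of $\mathbb R^d$, with $n\le K$. Put $\Lambda_1=I$, $\omega_t=1/\|\phi_t\|_{\Lambda_t^{-1}}$ and $\Lambda_{t+1}=\Lambda_t+\omega_t\phi_t\phi_t^\top$.

(a) We have $\Lambda_{n+1}\preceq K^2I$ and $\sum_t\|\phi_t\|_{\Lambda_t^{-1}}\le\log_2\det\Lambda_{n+1}\le2dL$.

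(b) Suppose the $\phi_t$ are predictable. Let $\xi_t$ be martingale differences with $|\xi_t|\le b$ and conditional variances $v_t$. Fix $u>0$ and $0<\theta\le1/(2b)$. With probability at least $1-2e^{-u}$, for all $t$,

$$
N_t:=\Big\|\sum_{i<t}\omega_i\phi_i\xi_i\Big\|_{\Lambda_t^{-1}}\le\theta\sum_{i<t}v_i+\frac u\theta .
$$

*Proof.* (a) Since $\omega_t\|\phi_t\|^2\le\|\Lambda_t\|^{1/2}$, we have $\|\Lambda_{t+1}\|^{1/2}\le\|\Lambda_t\|^{1/2}+\frac12$. Hence $\|\Lambda_{n+1}\|^{1/2}\le1+K/2\le K$. Step $t$ multiplies the determinant by $1+\|\phi_t\|_{\Lambda_t^{-1}}$, and $x\le\log_2(1+x)$ on $[0,1]$.

(b) We use the potential of Pinelis (1994). Write $N_{t+1}=\|a+\xi_ta'\|$, where

$$
a=\Lambda_{t+1}^{-1/2}\sum_{i<t}\omega_i\phi_i\xi_i,\qquad a'=\omega_t\Lambda_{t+1}^{-1/2}\phi_t .
$$

Both vectors are predictable, with $\|a\|\le N_t$ and $\|a'\|\le1$. The Hessian of $x\mapsto\cosh\|x\|$ has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|\le\cosh\|x\|$. Since $\|\theta\xi_ta'\|\le\frac12$, Taylor's formula gives

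$$
\mathbb E[\cosh(\theta N_{t+1})\mid\text{past}]\le\cosh(\theta\|a\|)\big(1+\tfrac12e^{1/2}\theta^2v_t\big)\le\cosh(\theta N_t)\,e^{\theta^2v_t}.
$$

Apply Ville's inequality and $\cosh x\ge e^x/2$. ∎

Lemmas 7(a) and 2 show that each learner makes at most $1+2dLH\le HD$ major updates and at most $6H\gamma$ minor updates.

Let $s(k)$ be its latest major update at episode $k$. Then $\Lambda_{s(k),h}\preceq\Lambda_{k,h}$, and their determinants differ by a factor of at most 2. So $\Lambda_{k,h}\preceq2\Lambda_{s(k),h}$, and

$$
\sum_{k:\ell_k=\ell}\|\phi_h^k\|_{\Lambda_{s(k),h}^{-1}}\le2\sqrt2\,dL\le D.\tag{10}
$$

**Lemma 8.** The following hold deterministically for every learner.

(a) The values $q_{k,h}(z)$ and $r_h(z)+V_{k,h+1}(x')$ lie in $\mathcal R_h$, an interval of length at most $M$ that contains 0. The functions $f_{k,h}$, $q_{k,h}$ and $V_{k,h}$ are nonincreasing in $k$.

(b) If $s=s(k)$, then $V_{s,h+1}-V_{k,h+1}\le5\lambda(H-h)$.

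(c) Let $\bar V_{k,h}(x)=\max_a\min_sy_{s,h}(x,a)$, where $s$ ranges over the major updates up to $k$. Then $\bar V_{k,h}-5\lambda H\le V_{k,h}\le\bar V_{k,h}+4\lambda$.

*Proof.* Widths decrease, cost estimates increase, and $f\in[-\lambda,4\lambda]$. Together with (2), this gives (a).

For (b), the case $h=H$ is trivial. For $h<H$, (2) gives $q_{s,h+1}\le y_{s,h+1}$ and hence $q_{k,h+1}\ge q_{s,h+1}-5\lambda(H-h-1)$. Also $f_{k,h+1}\ge f_{s,h+1}-5\lambda$.

For (c), (2) gives $\min_sy_{s,h}-5\lambda(H-h)\le q_{k,h}\le\min_sy_{s,h}$. Add $f_{k,h}$ and maximize over actions. ∎

Fix a learner $\ell$. Let $V_h^\circ$ be the optimal value function of the unconstrained MDP with rewards $r_h-\lambda\hat c_{K,h}^{\ell-1}$. It takes values in $[-\lambda H,H]$, so $V_{k,h}-V_h^\circ\le M$. For $h<H$, define

$$
F_{0,k}=[\bar V_{k,h+1}-5\lambda H-V_{h+1}^\circ]_+,\qquad F_{1,k}=V_{k,h+1}-V_{h+1}^\circ-F_{0,k}.
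$$

If $V_{k,h+1}\ge V_{h+1}^\circ$, Lemma 8(c) gives $0\le F_{j,k}\le b_j$ for $j=0,1$.

For a bounded function $F$, let $\mathrm{Var}_\tau(F)$ be its variance under $\mathbb P_h(\cdot\mid z_h^\tau)$, and put

$$
N_s(F)=\Big\|\sum_{\tau\in\mathcal D_s}\omega_h^\tau\phi_h^\tau\big(F(x_{h+1}^\tau)-\mathbb P_hF(z_h^\tau)\big)\Big\|_{\Lambda_{s,h}^{-1}} .
$$

**Lemma 9.** Fix $\ell$ and $h<H$. With probability at least $1-6e^{-\iota}$, the following hold for all $s$. First,

$$
N_s(V_{h+1}^\circ)\le\frac\iota{\beta_0}\sum_{\tau\in\mathcal D_s}\mathrm{Var}_\tau(V_{h+1}^\circ)+\beta_0 .
$$

Second, for $j=0,1$ and every $k$ with $V_{k,h+1}\ge V_{h+1}^\circ$,

$$
N_s(F_{j,k})\le\frac{u_jb_j}{\beta_0}\sum_{\tau\in\mathcal D_s}\mathbb P_hF_{j,k}(z_h^\tau)+2\beta_0 .
$$

*Proof.* No learner uses data from a higher one, and the initial states are fixed. So the continued phase can be generated by drawing all labels $\ell_k$ first, then all episodes of learner 1, then those of learner 2, and so on.

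Condition on the labels and on all observations of the learners below $\ell$. Then $V^\circ$ and all $\hat c_{k,h}^{\ell-1}$ are fixed, while the transitions of learner $\ell$ still follow $\mathbb P$. The first claim is Lemma 7(b) with $u=\iota$ and $\theta=\iota/\beta_0$.

*Counting parameters.* Since $\omega_h^\tau\|\phi_h^\tau\|_{\Lambda_{s,h}^{-1}}\le1$ for $\tau\in\mathcal D_s$, every vector $w$ in (2) has norm at most $KM\le K\beta_0$. Every radius is at most $9\beta_0+4\iota KM^2/\beta_0\le10K\beta_0$. So each rounded entry takes at most $20dK^2+1\le e^\iota$ values.

At step $h+1$, a major update is described by its episode and $d+d^2$ entries. A minor update is described by its episode and $d$ entries. Hence there are at most $e^{3HDd^2\iota}$ possible lists of major updates, and at most $e^{12Hd\gamma\iota}$ possible lists of minor updates.

*The case $j=0$.* The list of major updates determines $F_{0,k}$. For each list, clip the resulting function to $[0,b_0]$, and apply Lemma 7(b) with $u=u_0$ and $\theta=u_0/\beta_0$. Use $\mathrm{Var}_\tau(F)\le b_0\mathbb P_hF(z_h^\tau)$. A union bound over the lists gives failure probability at most $2e^{-\iota}$.

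*The case $j=1$.* A *description* consists of an episode $k$, the two lists of updates up to $k$, and a set $\mathcal I$ of at most $3\gamma$ earlier episodes of learner $\ell$. The set $\mathcal I$ specifies when the step-$(h+1)$ dictionary grew. There are at most $e^{3HDd^2\iota+16Hd\gamma\iota}$ descriptions.

A description and the states $(x_{h+1}^i)_{i\in\mathcal I}$ determine a candidate for $F_{1,k}$ as follows. The lists determine $q_{i,h+1}$ for all $i\le k$. Go through $i\in\mathcal I$ in increasing order. The earlier dictionary entries determine $e_{i,h+1}^\ell$, hence the greedy action at $x_{h+1}^i$, hence the next entry. This determines $V_{k,h+1}$ and $\bar V_{k,h+1}$.

Clip the candidate to $[0,b_1]$ and call it $F$. If the construction is undefined, set $F=0$. For the description that actually occurs, $F=F_{1,k}$ whenever $V_{k,h+1}\ge V^\circ_{h+1}$.

Fix a description. Let $\mathbb Q$ be the law of the run of learner $\ell$ in which, for $i\in\mathcal I$, the state $x_{h+1}^i$ is drawn from $\nu_h$. By (1), the true law is at most $d^{6\gamma}\mathbb Q\le e^{2\gamma\iota}\mathbb Q$.

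Under $\mathbb Q$ these states can be drawn in advance, and conditioning on them fixes $F$. Apply Lemma 7(b) with $u=u_1$ and $\theta=u_1/\beta_0$, replacing the noise terms with $\tau\in\mathcal I$ by zero. Restoring those terms adds at most $|\mathcal I|b_1\le\beta_0$ to $N_s(F)$.

So the claimed bound for $F$ fails with $\mathbb Q$-probability at most $2e^{-u_1}$, and with true probability at most $2e^{2\gamma\iota-u_1}$. The sum over all descriptions is at most $2e^{-\iota}$. ∎

**The event $\mathcal E$.** Put $\Sigma_k=\sum_h(\delta_h^k)^2$. Let $Y_{k,h}$ be the conditional expectation of $B_k+O_k+X_k$ given the history up to and including $z_h^k$. Let $\mathcal E$ be the event on which the conclusions of Lemma 1 and Lemma 9 (for all $\ell,h$) hold, and the conclusion of Lemma 6 holds for each of the following sequences:

- $B_k+O_k$, $\ B_k+O_k+\hat C_k$, $\ \hat C_k$, $\ C_k$, $\ G_k$ and each $Y_{k,h}$, with means under $\mathbb E_k$ and $b=2HM$;
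- $\hat C_k$, with means under $\mathbb E_k[\,\cdot\mid\ell_k]$ and $b=2HM$;
- $\Sigma_k$, with means under $\mathbb E_k$ and $b=HM^2$;
- each $\mathbb 1\{\ell_k=\ell\}(\delta_h^k)^2$, with means given the history up to $z_h^k$ and $b=M^2$.

The failure probability is at most $\big(1+6LH+2(7+H+LH)\big)e^{-\iota}\le25LHe^{-\iota}$. Since $4HM\iota\le W$, all sequences in the first two items satisfy (5).

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 2

All determinants are taken on the span of the inputs. Storing a pair multiplies $\det A$ by 4. It multiplies $\det\Xi$ by $1-3v/u>\frac12$, so this rank-one subtraction keeps $\Xi$ positive definite. The identity $A+\Xi=I+\Psi$ holds throughout. It gives $A\preceq2\Psi$ and, since $A\succeq I$, also $\Xi\preceq\Psi$.

Suppose $m$ pairs are stored. Restrict $A\preceq2\Psi$ to the span of their features, which has dimension at most $m$. Because $\Psi\succeq I$, eigenvalue interlacing gives $4^m\le2^m\det\Psi$. Hence $m\log2\le2\gamma$, and $m\le3\gamma$.

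Step 1 of the rule multiplies $\det\Xi$ by $1/(1-v)\ge e^v$. Thus $\sum v\le\log\det\Psi+m\log2\le4\gamma$. Stored inputs have $u\le1$, and the others have $u\le6v$. So $\sum u\le3\gamma+24\gamma$. ∎

### B.2 Proof of Lemma 1

The case $\ell=0$ is trivial. In the continued phase, the cost observations of learner $\ell\ge1$ affect only higher learners. Conditional on the labels and on the trajectories of learner $\ell$, its noise variables are therefore independent, centered and 1-sub-Gaussian. Every estimate that it computes satisfies

$$
\hat g(z)-g_h(z)=-\langle\psi_h(z),\Psi^{-1}g_h\rangle+\sum_i\langle\psi_h(z),\Psi^{-1}\psi_i\rangle\zeta_i .
$$

The first term has magnitude at most $\sigma(z)$. The squares of the coefficients in the second term sum to at most $\sigma(z)^2$. Let $\mathcal B_h$ be the set of states at which $|\hat g-g_h|>\beta_g\sigma$ for some action and some step-$h$ estimate of some learner.

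Suppose $\log|\mathcal A|\le\gamma$. The sub-Gaussian tail bound and a union bound give, for each fixed $x$,

$$
\Pr(x\in\mathcal B_h)\le2|\mathcal A|LKe^{-2\chi}\le2LKe^{-2\iota}.
$$

Take a union bound over the initial states, and apply Markov's inequality to each $d^2\nu_h(\mathcal B_{h+1})$. By (1), the last sentence of the lemma fails with probability at most $Hd^2K\cdot2LKe^{-2\iota}\le e^{-\iota}$.

Suppose instead that $\log|\mathcal A|>\gamma$. Theorem 1 of Abbasi-Yadkori et al. (2011), applied on the span of the features, states that with probability at least $1-\delta$, for all sample sizes,

$$
\Big\|\sum_i\psi_i\zeta_i\Big\|_{\Psi^{-1}}^2\le\log\det\Psi+2\log(1/\delta).
$$

For $\delta=e^{-2\iota}$ the right side is at most $4\chi$. By Cauchy–Schwarz and a union bound over $\ell$ and $h$, all $\mathcal B_h$ are empty with probability at least $1-e^{-\iota}$.

It remains to check the two inequalities. They are trivial for $x\in\mathcal B_h$. For $x\notin\mathcal B_h$, every lower bound $\hat g-\beta_g\sigma$ is at most $g_h$, so $\hat c_h\le c_h$.

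At the latest growth of the dictionary, Lemma 2 gives

$$
c_h-\hat c_h\le2\beta_g\sigma\le2\sqrt2\,\beta_g\|\psi_h\|_{A^{-1}},
$$

and neither $A$ nor $\hat c_h$ has changed since. Before the first growth, $c_h\le\|\psi_h\|=\|\psi_h\|_{A^{-1}}$. As $c_h-\hat c_h\le1$, in both cases $c_h-\hat c_h\le e_h$. ∎

### B.3 Proof of Lemma 4

All sums over $k$ run up to $t$. Let $n_\ell$ be the number of episodes of learner $\ell$. Lemma 2, Cauchy–Schwarz and (9) give

$$
\sum O_k\le12\lambda\beta_gH\sum_\ell\sqrt{27\gamma n_\ell}\le64\lambda\beta_gH\sqrt{\gamma LK}\le W.\tag{11}
$$

Bound each $S_{s,h}$ by the corresponding sum up to $t$. Then (3) and (10) give

$$
\sum B_k\le18LHD\beta_0+\frac{8D\iota}{\beta_0}\sum\Sigma_k=18W+\frac{8D\iota}{\beta_0}\sum\Sigma_k.\tag{12}
$$

To bound $\Sigma_k$, condition on the history and on $\ell_k$. Put $\xi_h=V_{k,h+1}(x_{h+1}^k)-\mathbb P_hV_{k,h+1}(z_h^k)$. These are martingale differences, and $\delta_h^k=\xi_h-\epsilon_{k,h}(z_h^k)$. Because the policy is greedy,

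$$
\sum_h\xi_h=\sum_h(r_h+f_{k,h}+\epsilon_{k,h})(z_h^k)-V_{k,1}(x_1^k).
$$

Let $Z_k=B_k+O_k+\hat C_k\le2HM$. The sum on the right has magnitude at most $H+Z_k$, and its variance equals $\mathbb E\sum_h\xi_h^2$. Also $\sum_h\epsilon_{k,h}(z_h^k)^2\le MB_k$. Therefore

$$
\mathbb E_k\Sigma_k\le\mathbb E_k(H+Z_k)^2+M\,\mathbb E_kB_k\le2H^2+5HM\,\mathbb E_kZ_k .
$$

Applying Lemma 6 to $\Sigma_k$ and $Z_k$, and using $41HM\iota\le20W$, we get

$$
\sum\Sigma_k\le4H^2K+20HM\sum Z_k+41H^2M^2\iota\le4H^2K+20HM\Big(\sum Z_k+W\Big).
$$

By (9), $\frac{8D\iota}{\beta_0}\cdot4H^2K\le W$ and $\frac{8D\iota}{\beta_0}\cdot20HM\le1.6\cdot10^{-4}$. Substituting in (12), and using (4) and (11), gives

$$
\sum B_k\le19W+1.6\cdot10^{-4}\Big(\sum B_k+1203W\Big).
$$

Hence $\sum B_k\le20W$ and $\sum(B_k+O_k)\le21W$. The lemma follows from (5). ∎

### B.4 Proof of Lemma 3

We use induction on $k\le T$. Suppose all earlier episodes of the phase are accurate, and fix a learner $\ell$. If it makes no update in episode $k$, then (3) is unchanged. So assume that it updates, and let $s=s(k)$.

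*Step 1: past estimates are close to $V^\circ$.* For every $\tau$ we have $f_{\tau,i}\ge-\lambda\hat c_{K,i}^{\ell-1}$. Backward induction on the step therefore shows that

$$
\epsilon_{\tau,i}\ge0\text{ for all }i>h\quad\Longrightarrow\quad V_{\tau,h+1}\ge V_{h+1}^\circ.\tag{13}
$$

In particular, every term of

$$
\Gamma_h=\sum_{\tau\in\mathcal D_s}\mathbb P_h(V_{\tau,h+1}-V_{h+1}^\circ)(z_h^\tau)
$$

is nonnegative. Let $z=(x,a)$, where $a$ is the action of $\pi_\tau^\ell$ at state $x$ and step $i$. The Bellman inequality for $V^\circ$ gives

$$
(V_{\tau,i}-V_i^\circ)(x)\le\Big(\epsilon_{\tau,i}+4\lambda e_{\tau,i}^\ell+\lambda(\hat c_{K,i}^{\ell-1}-\hat c_{\tau,i}^{\ell-1})+\mathbb P_i(V_{\tau,i+1}-V_{i+1}^\circ)\Big)(z).
$$

By Lemma 1, and since the estimates lie in $[0,1]$, we have $\hat c_{K,i}^{\ell-1}-\hat c_{\tau,i}^{\ell-1}\le e_{\tau,i}^{\ell-1}+\mathbb 1\{x\in\mathcal B_i\}$. Unrolling over $i>h$ bounds the $\tau$-th term of $\Gamma_h$ by $Y_{\tau,h}+\lambda H/K$.

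Now apply (5) to $Y_{\tau,h}$, and Lemmas 4 and 5 with $t=k-1$. This gives

$$
\Gamma_h\le2(43W+44W)+W+\lambda H\le176W.
$$

By (9), it follows that $3\Upsilon\Gamma_h\le\beta_0^2$.

*Step 2: the regression is accurate.* We prove (3) for episode $k$ by backward induction on $h$. Suppose it holds at all steps after $h$. Then $V_{k,h+1}\ge V_{h+1}^\circ$ by (13).

Let $h<H$ and $\tau\in\mathcal D_s$. Monotonicity gives $0\le F_{j,k}\le V_{\tau,h+1}-V_{h+1}^\circ$, so $\sum_{\tau\in\mathcal D_s}\mathbb P_hF_{j,k}(z_h^\tau)\le\Gamma_h$. Also

$$
\mathrm{Var}_\tau(V_{h+1}^\circ)\le2\,\mathrm{Var}_\tau(V_{\tau,h+1})+2M\,\mathbb P_h(V_{\tau,h+1}-V_{h+1}^\circ)(z_h^\tau).
$$

The variance on the right is at most the conditional mean of $(\delta_h^\tau)^2$ given the history up to $z_h^\tau$. On $\mathcal E$ we thus have

$$
\sum_{\tau\in\mathcal D_s}\mathrm{Var}_\tau(V_{h+1}^\circ)\le4S_{s,h}+4M^2\iota+2M\Gamma_h.
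$$

Apply Lemma 9 to the decomposition $V_{k,h+1}=V_{h+1}^\circ+F_{0,k}+F_{1,k}$:

$$
N_s(V_{k,h+1})\le\frac{4\iota S_{s,h}+4M^2\iota^2+(2M\iota+\Upsilon)\Gamma_h}{\beta_0}+5\beta_0\le\frac{4\iota S_{s,h}}{\beta_0}+7\beta_0=\beta_{s,h}-2\beta_0 .
$$

For $h=H$ the same bound holds, because $V_{k,H+1}=0$.

We have $r_h+\mathbb P_hV_{k,h+1}=\langle\phi,w^*\rangle$ with $\|w^*\|\le\sqrt d(1+M)\le\beta_0$. Moreover,

$$
w_{k,h}-w^*=\Lambda_{s,h}^{-1}\Big(\sum_{\tau\in\mathcal D_s}\omega_h^\tau\phi_h^\tau\big(V_{k,h+1}(x_{h+1}^\tau)-\mathbb P_hV_{k,h+1}(z_h^\tau)\big)-w^*\Big).
$$

Hence $|\langle\phi,w_{k,h}-w^*\rangle|\le(\beta_{s,h}-\beta_0)\|\phi\|_{\Lambda_{s,h}^{-1}}$.

Rounding changes the argument of the clip in (2) by at most $\beta_0\|\phi\|/K$. By Lemma 7(a), this is at most $\beta_0\|\phi\|_{\Lambda_{s,h}^{-1}}$. Since $r_h+\mathbb P_hV_{k,h+1}$ takes values in $\mathcal R_h$, we conclude that

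$$
0\le y_{k,h}-r_h-\mathbb P_hV_{k,h+1}\le2\beta_{s,h}\|\phi\|_{\Lambda_{s,h}^{-1}}.\tag{14}
$$

The same argument has established (14) at every earlier update.

*Step 3: from $y$ to $q$.* The function $q_{k,h}$ is at least the minimum of $y_{j,h}$ over the updates $j\le k$. By (14) and monotonicity, each of these satisfies $y_{j,h}\ge r_h+\mathbb P_hV_{j,h+1}\ge r_h+\mathbb P_hV_{k,h+1}$. This is the lower bound in (3).

For the upper bound, $q_{k,h}\le\max\{y_{k,h},\,y_{s,h}-5\lambda(H-h)\}$. The first entry is bounded by (14) at $k$. The second is bounded by (14) at $s$ together with Lemma 8(b). Both bounds equal $r_h+\mathbb P_hV_{k,h+1}+2\beta_{s,h}\|\phi\|_{\Lambda_{s,h}^{-1}}$. ∎

### B.5 Proof of Theorem 2

All rewards are zero in both constructions.

**(a)** Let $\psi$ be the feature map and put $\varrho=\sqrt{m/K}$. Since $\gamma_K\le K/2$, we have $\varrho\le1$. Also $\kappa\ge1$.

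We claim that for every subspace of dimension less than $m$, some $\psi(y)$ is at distance more than $\varrho$ from it. Suppose not. Then every Gram matrix of $K$ points splits as $G'+G''$, where both parts are positive semidefinite, $G'$ has rank less than $m$ and trace at most $K$, and $\operatorname{tr}G''\le m$. Since $\log\det(I+G'+G'')\le\log\det(I+G')+\operatorname{tr}G''$, we get

$$
2\gamma_K\le(m-1)\log(1+K)+m<2m\log(1+K)\le2\gamma_K,
$$

a contradiction.

By the claim, the supremum of the volume spanned by $m$ features is positive. Choose $y_1,\dots,y_m$ attaining at least half of it. Each $\psi(y_i)$ is at distance at least $\varrho/2$ from the span of the others, since otherwise replacing it would more than double the volume. Hence there are functions $v_i$ of norm at most $2/\varrho$ with $v_i(y_j)=\mathbb 1\{i=j\}$.

Take $y_1,\dots,y_m$ as the actions and put $\varepsilon=\varrho/(4\kappa)$. Draw $i_1,\dots,i_H$ independently and uniformly from $[m]$, and set $g_h=\varepsilon(1-v_{i_h})$. Then $\|g_h\|\le\varepsilon(\kappa+2/\varrho)\le1$. Action $y_{i_h}$ has cost 0, and every other action has cost $\varepsilon$.

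Fix $h$ and the indices at the other steps. Let $n_i$ count the plays of $y_i$ at step $h$. Let $\mathbb E^{(i)}$ refer to $i_h=i$, and let $\mathbb E^{(0)}$ refer to $g_h\equiv\varepsilon$. The KL divergence of the latter law from the former is $\varepsilon^2\mathbb E^{(0)}n_i/2$. Pinsker's inequality gives

$$
\mathbb E^{(i)}n_i\le\mathbb E^{(0)}n_i+\tfrac12K\varepsilon\sqrt{\mathbb E^{(0)}n_i}.
$$

The average of the right side over $i$ is at most $K/m+K/8\le5K/8$. So each step contributes expected violation at least $3K\varepsilon/8$. Summing over $h$ gives the stated bound on average, and hence for some choice of indices.

**(b)** Let $\mathcal S=[N]$ and $\mathcal A=\{\pm1\}^b$. The state never changes within an episode, and each state starts $n=K/N$ episodes. With $\mathbf e_x$ the standard basis of $\mathbb R^N$, Assumption 2 holds for

$$
\phi(x,a)=\tfrac1{\sqrt2}\,\mathbf e_x\otimes(1,a/\sqrt b),\qquad \mu_h(x')=\sqrt2\,\mathbf e_{x'}\otimes(1,0).
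$$

Put $\varepsilon=n^{-1/2}$. Draw independent uniform vectors $\alpha_{h,x}\in\{\pm1\}^b$, and set

$$
g_h(x,a)=\tfrac\varepsilon2\big(b-\langle a,\alpha_{h,x}\rangle\big).
$$

This is $\varepsilon$ times the Hamming distance from $a$ to $\alpha_{h,x}$, so the action $\alpha_{h,x}$ is safe. The function is linear in $\phi$, and its parameter has squared norm $N\varepsilon^2b^2\le d^2/K\le1$.

Flipping one coordinate of one $\alpha_{h,x}$ shifts the means of $n$ observations by $\varepsilon$ each. The two laws have KL divergence $\frac12$, hence total variation distance at most $\frac12$. Averaged over the two laws, the algorithm plays that coordinate incorrectly with probability at least $\frac14$ at each of the $n$ visits.

Summing over steps, states and coordinates, the average violation is at least

$$
\tfrac14HNb\,n\varepsilon=\tfrac14Hb\sqrt{NK}\ge\tfrac16H\sqrt{dbK},
$$

where the last step uses $Nb\ge d/2$. Some choice of the vectors $\alpha_{h,x}$ attains at least this average. ∎
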